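# Discovering Longitudinal Treatment-Effect Subgroups from a Two-Covariate Additive Gate: Identification and Known-Label Rates without Gaussianity or Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-subgroup analyses of longitudinal trials seek groups with different treatment-effect trajectories and predict a new patient's group before treatment. Their guarantees usually rest on Gaussian outcomes and deteriorate as trajectories approach one another. We show that the membership model, or gate, can replace both Gaussianity and separation.

Suppose that the log-odds of membership are additive in two pretreatment covariates, with unknown nonparametric effects, and that these covariates do not enter the subgroup means. For an open dense set of gates, the conditional mean of the outcome determines the minimal number of subgroups and their trajectories, unless all trajectories coincide. The inverse map is Lipschitz, with a constant that does not depend on the trajectories.

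For such gates, with sub-Gaussian outcomes and a bounded nondegenerate design, penalized least squares recovers every trajectory and the predictive distribution of a new patient's trajectory at rate $n^{-r/(2r+1)}+n^{-s/(2s+1)}$. Here $r$ and $s$ are the smoothness of the trajectories and of the gate. For the predictive distribution, and for the trajectories when $s\ge r$, no estimator has a better rate even if it is told every label. One visit per patient suffices. When the design distribution is known, the sharp boundary for selecting the subgroup number is $n^{-2r/(4r+1)}$, measured by the largest difference between trajectories. Examples show that one covariate is not enough, and that every procedure that discovers subgroups before consulting the covariates can be inconsistent.

## 1 Introduction

A trial that follows patients over time may contain subgroups whose responses to treatment differ in size and timing. An analyst wants to know how many there are, what their treatment-effect trajectories are, and which one a new patient is likely to join. Zhang, Li and Jiang (2026) address these questions with one mixture-of-experts model, in which a gate links membership to pretreatment covariates. Their simulations show large gains over a two-step procedure that clusters first and predicts afterwards. Their convergence rate, however, concerns a fixed Gaussian mixture and does not show what the covariates contribute. We ask how far the covariates can carry subgroup discovery by themselves.

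Two difficulties make this question important. Gaussian trajectory mixtures can report classes that only reflect non-normality (Bauer and Curran, 2003). And even a correctly specified mixture is hard to estimate when its components are close. For $G$ scalar components without covariates, the minimax rate is $n^{-1/(4G-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020).

One strand of earlier work combines a gate with restrictions on the outcome law. Shen and He (2015) and Zhang, Li and Jiang (2026) use Gaussian components. Oh, Lachos and Seo (2026) prove identifiability and consistency with Gaussian scale-mixture errors. Nguyen, Le, Rinaldo and Ho (2026) treat Gaussian experts that may depend on the gating covariates. Without cluster structure, their error bound carries the factor $\Delta_{\rm sep}^{-(2G-2)}$, where $\Delta_{\rm sep}$ is the smallest distance between experts.

A second strand leaves the component laws unspecified. Three conditionally independent measurements identify a mixture under rank conditions (Hall and Zhou, 2003; Hu, 2008; Allman, Matias and Rhodes, 2009). Covariates that shift the weights in an unrestricted way give only partial identification (Henry, Kitamura and Salanié, 2014). Deb, Saha, Guntuboyina and Sen (2022) obtain identification from a linear logistic gate when there are two components and one is known. Pretreatment covariates are seldom conditionally independent, however, and no subgroup's outcome law is known in advance.

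We assume instead that two covariates, or two blocks of covariates, do not interact in the log-odds of membership. They may be dependent and their effects are nonparametric. They must be excluded from the subgroup means, and the gate must be close to one that satisfies a generic richness condition. The results go beyond earlier work in three respects.

1. **Identification.** The conditional mean alone identifies any number of subgroups, provided their trajectories are not all equal. The inverse bound is linear and contains no separation factor (Theorem 1).
2. **Estimation.** Under tail, design and smoothness conditions, hiding the labels does not change the minimax rate for the predictive distribution. The same holds for the trajectories if the gate is at least as smooth as they are (Theorem 2).
3. **Selection.** With a known design distribution, the sharp boundary for selecting the subgroup number depends on the largest difference between trajectories. Its order does not depend on the smallest difference or on the number of subgroups (Theorem 3).

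The proof of Theorem 1 is related to projective reconstruction in computer vision. Each value of the first covariate acts as a one-dimensional camera that views the second. The determinantal relation we use is the Grassmann tensor of Hartley and Schaffalitzky (2009); see also Ito, Miura and Ueda (2020), and Loewy (1986) on recovering a matrix from its principal minors. The reconstruction theorems give uniqueness for generic cameras. Our cameras all come from one matrix whose eigenvalues may coincide, and we need a bound that is uniform over such coincidences, so we give a direct proof. The statistical arguments use standard tools: penalized least squares on nets, quadratic functional estimation (Laurent, 1996), and the lower-bound methods of Ingster and Suslina (2003) and Tsybakov (2009).

Section 2 presents the model and the estimator, and Section 3 states the theorems. Section 4 treats two-step procedures and the limits of identification. Section 5 discusses limitations. Proofs are in the Appendix.

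## 2 Model and estimation

There are $n$ independent and identically distributed subjects. Subject $i$ has a treatment $D_i\in\{0,1\}$, pretreatment covariates $Z_i=(Z_{i1},Z_{i2})$, and a latent label $S_i\in\{1,\dots,G\}$. The number $G\le G_{\max}$ is unknown. At times $t_{ij}\in[0,1]$, $j=1,\dots,n_i$, we observe responses $Y_{ij}$ and covariates $X_{ij}\in\mathbb R^d$. Put $W_{ij}=(X_{ij}^{\mathrm T},D_iX_{ij}^{\mathrm T})^{\mathrm T}$.

Let $(t,W,Y)$ be a uniformly chosen visit of a generic subject with covariates $Z$ and label $S$. We assume

$$E(Y\mid t,W,Z,S=g)=W^{\mathrm T}\beta_g(t)=X^{\mathrm T}\{\beta_{g1}(t)+D\beta_{g2}(t)\}. \tag{1}$$

The trajectory $\beta_g$ belongs to $H=L^2([0,1];\mathbb R^{2d})$, and its second half $\beta_{g2}$ is the treatment effect. The shape of the errors and their within-subject dependence are unspecified and may differ between subgroups.

Membership follows the additive gate

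$$\Pr(S=g\mid t,W,Z)=\pi_g(Z)=\frac{u_g(Z_1)v_g(Z_2)}{\sum_{h=1}^G u_h(Z_1)v_h(Z_2)}. \tag{2}$$

Throughout, a *gate* is a pair $(u,v)$ of measurable vector functions with coordinates in $[1/L,L]$, for a fixed constant $L$. Each of $Z_1,Z_2$ may be a block of covariates.

The gate of Zhang, Li and Jiang, with at least two bounded covariates, is the case $u_g=\omega_g\exp(Z_1^{\mathrm T}\eta_{g1})$, $v_g=\exp(Z_2^{\mathrm T}\eta_{g2})$. By Bayes' rule, independence of $Z_1$ and $Z_2$ given $S$ also gives the product form in (2). That form further allows any association between $Z_1$ and $Z_2$ that the subgroups share.

Equations (1) and (2) give $E(Y\mid t,W,Z)=W^{\mathrm T}f(Z)(t)$, where

$$f(z)=\sum_{g=1}^G\pi_g(z)\beta_g\in H .$$

Fix probability measures $\nu_1,\nu_2$ on the two covariate spaces and let $\nu=\nu_1\otimes\nu_2$. We measure $f$ in $L^2(\nu;H)$. The largest difference between trajectories is

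$$\Delta=\max_{g,h}\|\beta_g-\beta_h\|.$$

### 2.1 Penalized estimation

Let the coordinates of each $\beta_g$ lie in a class $\mathcal F$. Let $\log u_g\in\mathcal H_1$ and $\log v_g\in\mathcal H_2$. These classes are known, and their smoothness indices $r$ and $s$ are specified in Section 3. Set

$$\epsilon_n=n^{-r/(2r+1)}+n^{-s/(2s+1)}.$$

Choose a minimal sup-norm $\epsilon_n$-net in each class. Let $\mathcal N_k$ be the finite set of $k$-component models built from these nets. The estimator $(\hat G,\hat u,\hat v,\hat\beta)$ minimizes, over $k\le G_{\max}$ and models in $\mathcal N_k$ with mean function $f'$,

$$R_n(f')+\operatorname{pen}(k),\qquad R_n(f')=\frac1n\sum_{i=1}^n\frac1{n_i}\sum_{j=1}^{n_i}\{Y_{ij}-W_{ij}^{\mathrm T}f'(Z_i)(t_{ij})\}^2. \tag{3}$$

Here $\operatorname{pen}(1)=0$ and $\operatorname{pen}(k)=(\kappa^2+\kappa k)\epsilon_n^2$ for $k\ge2$, with a tuning constant $\kappa$. The first split is charged more than later ones, so that subgroups are reported only when all of them can be found.

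### 2.2 Prediction for a new patient

For a patient with covariates $z$, the predictive distribution of the trajectory is

$$\Gamma_z=\sum_g\pi_g(z)\delta_{\beta_g}.$$

It is estimated by the plug-in measure $\hat\Gamma_z$. We use the loss

$$\mathcal W(\Gamma,\Gamma')=\Big\{\int \mathrm{Wass}_1(\Gamma_z,\Gamma'_z)^2\,d\nu(z)\Big\}^{1/2},$$

where $\mathrm{Wass}_1$ is the Wasserstein distance of order one on $H$. This loss assesses discovery and prediction together and remains meaningful when trajectories coincide.

## 3 Identification and asymptotic properties

A gate with $G\ge2$ components is **rich** if, for every nonzero homogeneous polynomial $p$ of degree $G$ in $G$ variables,

$$\nu_1\{p(u)=0\}=\nu_2\{p(v)=0\}=0 .$$

The same then holds in lower degrees, by multiplying $p$ by a power of one coordinate.

For $G=2$, richness says that $u_2/u_1$ and $v_2/v_1$ have no atoms. For a linear gate in two scalar covariates with densities, it says that, for each $k=1,2$, the sums $\sum_g a_g\eta_{gk}$ are distinct as $a$ ranges over nonnegative integer vectors with sum $G$. This excludes finitely many hyperplanes of slopes.

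Rich gates are also dense among continuous gates on $[0,1]^2$ when $\nu$ is Lebesgue measure. Approximate the logarithms by polynomials and add small generic linear terms. The degree-$G$ monomials in $u$, and in $v$, are then exponentials of polynomials with nonconstant differences. They are therefore linearly independent analytic functions.

The statistical results use the following conditions.

- **(A1)** The law of $(t,Z)$ has a density $\varrho\in[1/L,L]$ with respect to $dt\otimes\nu$. Also, $\|W\|\le L$ and $E(WW^{\mathrm T}\mid t,Z)\succeq L^{-1}I$.
- **(A2)** $E\{\exp(Y^2/L^2)\mid t,W,Z\}\le2$.
- **(A3)** $\mathcal F$ is the Hölder ball of smoothness $r\ge1$ and radius $L$. The classes $\mathcal H_1,\mathcal H_2$ are bounded by $\log L$ and have sup-norm metric entropy $O(\delta^{-1/s})$ at scale $\delta$, for some $s>0$.
- **(A4)** If $G\ge2$, the gate is within sup-norm distance $\delta_0$ of a fixed rich gate $(u^0,v^0)$, where $\delta_0$ is the radius in Theorem 1.

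Condition (A1) allows dependence among $t$, $X$, $D$ and $Z$. It does not allow $X$ to contain both an intercept and a coordinate of $Z$. Condition (A2) restricts only the tails. The entropy bound in (A3) holds for $s$-smooth functions of one variable, for additive sums of finitely many of them, and for bounded linear gates with any $s$. The estimator (3) does not use the reference gate in (A4).

Let $\mathcal P_G$ be the set of distributions satisfying (1), (2) and (A1)–(A4). None of these conditions separates the trajectories.

Lower bounds are proved in the following **Gaussian benchmark**, with $L\ge8$. We take $X\equiv1$, $D\sim\text{Bernoulli}(1/2)$, $Z$ uniform on $[0,1]^2$, a fixed number $n_0\ge1$ of uniform visit times, and $N(0,1)$ errors, all independent. The measure $\nu$ is Lebesgue measure. The classes $\mathcal H_k$ are Hölder balls of smoothness $s$ that contain the logarithms of the reference gate in their interiors.

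**Theorem 1 (identification and stability).** *Let $(u^0,v^0)$ be a rich gate with $G\ge2$ components. There are $\delta_0,c_0,C_0>0$, depending only on this gate, $\nu$ and $L$, with the following property.*

*Let $(u,v)$ be a gate within sup-norm distance $\delta_0$ of $(u^0,v^0)$. Let $\beta_1,\dots,\beta_G$ be elements of any separable Hilbert space, not all equal. Let $(u',v',\beta')$ be any model with $G'\le G$ components and mean function $f'$. If $\|f'-f\|\le c_0\Delta$, then $G'=G$ and, after relabelling,*

$$\max_g\|\beta'_g-\beta_g\|+\mathcal W(\Gamma',\Gamma)\le C_0\|f'-f\|. \tag{4}$$

The competing gate need not be rich or smooth. Because the theorem holds on a neighborhood of each rich gate, it covers an open dense set of continuous gates on $[0,1]^2$.

The theorem also identifies entire component laws. Suppose that a random vector has conditional law $\sum_g\pi_g(z)F_g$, where the gate is rich and the $F_g$ are arbitrary but not all equal. Apply Theorem 1 to the mean embeddings of the $F_g$ under a Gaussian kernel, which are injective. It shows that $G$ is minimal and that the $F_g$ are determined up to order.

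Individual membership probabilities follow from (4) as well. If $\beta_g$ is at distance $\Delta_g>0$ from the other trajectories, testing against $(\Delta_g/2-\|\cdot-\beta_g\|)_+$ gives $\|\pi'_g-\pi_g\|_{L^2(\nu)}\le C\|f'-f\|/\Delta_g$.

**Theorem 2 (known-label rates).** *Let $1\le G\le G_{\max}$.*

*(a) For every sufficiently large fixed $\kappa$ there is a constant $C$ such that, under every distribution in $\mathcal P_G$, the following hold with probability at least $1-2\exp(-n\epsilon_n^2)$. First, $\hat G\in\{1,G\}$, and $\hat G=G$ if $\Delta\ge C\epsilon_n$. Second, after relabelling,*

$$\max_g\|\hat\beta_g-\beta_g\|+\mathcal W(\hat\Gamma,\Gamma)\le C\epsilon_n,$$

*where every $\hat\beta_g$ is read as $\hat\beta_1$ if $\hat G=1$.*

*(b) Let $G\ge2$. In the Gaussian benchmark there is $c>0$ such that, for large $n$, every estimator has $\mathcal W(\hat\Gamma,\Gamma)\ge c\epsilon_n$ with probability at least $c$ under some member of $\mathcal P_G$. This holds even if the estimator observes all the labels. The same is true of the trajectory error, with $n^{-r/(2r+1)}$ in place of $\epsilon_n$.*

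The subgroup number can be learned at still smaller differences. Put $\delta_n=n^{-2r/(4r+1)}$, which is of smaller order than $n^{-r/(2r+1)}$.

**Theorem 3 (selection boundary).** *Let $0<\alpha<1/2$.*

*(a) Suppose that the law of $(t,W,Z)$ is known. There are a constant $C$ and an estimator $\tilde G$ such that $\Pr(\tilde G\ne G)\le\alpha$ on $\mathcal P_1$, and on every member of $\mathcal P_G$, $2\le G\le G_{\max}$, with $\Delta\ge C\delta_n$.*

*(b) Let $G\ge2$. In the Gaussian benchmark there is $c>0$ such that, for large $n$, every estimator of the subgroup number errs with probability greater than $\alpha$, either on $\mathcal P_1$ or on some member of $\mathcal P_G$ with $\Delta\ge c\delta_n$.*

The rate $\delta_n$ is the classical one for detecting a single smooth signal. Counting all the subgroups is thus no harder, in order, than detecting heterogeneity. Two subgroups with the same trajectory are counted separately, because their membership probabilities depend differently on the covariates.

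## 4 Two-step procedures and the limits of identification

Call an estimator of the trajectories *covariate-blind* if it does not use $Z$. This includes any two-step procedure that first estimates the trajectories without $Z$ and then fits a membership model without revising them.

**Proposition 4.**

*(a) In the Gaussian benchmark there are two models with $G=2$ and the same rich gate such that the following holds. For every $n$ and $n_0$, every covariate-blind estimator has treatment-effect error at least $1/2$, with probability at least $1/2$, under one of them.*

*(b) If the gate depends on only one of the two covariates, the trajectories need not be identified, even for $G=2$.*

*(c) Without richness they need not be identified, even for a linear gate whose slopes are distinct in both covariates.*

In part (a), nobody responds to treatment in one model. In the other, half the patients benefit and half are harmed. The subgroups have equal prevalence and equal covariance, so only $Z$ reveals which treated cluster belongs with which control cluster.

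This mechanism may explain the simulations of Zhang, Li and Jiang (2026), whose subgroups have equal prevalence and similar covariances. Their control-arm coefficients differ by $0.3t$, which has norm $0.173$. If a fraction $a$ of the two-step fits exchanges these curves, the bias is about $0.173a$ and the root mean squared error about $0.173\sqrt a$. Their Table 1 reports a bias of $0.125$ for $\beta_{113}$ at $G_{\max}=5$. This predicts an error of $0.147$, and they report $0.148$. The calculation is an interpretation of their table and is not used in any proof.

## 5 Discussion

A rich additive gate in two covariates makes latent subgroups recoverable from the conditional mean. Non-normal errors and misspecified covariances then cannot create subgroups, and close trajectories do not slow estimation. This gives a precise sense in which joint modelling improves on two-step analysis.

Several limitations remain. Additivity and the exclusion of $Z$ from (1) are substantive assumptions. Richness requires each covariate to affect the odds between every pair of subgroups. The constants, including the required size of $\kappa$, depend on the reference gate and come from compactness arguments. They may be large when the gate is weak or $G$ is large.

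The estimator (3) establishes what is statistically possible, and we make no claim of computational efficiency. We have not derived limit distributions, the optimal trajectory rate when $s<r$, or the selection boundary under an unknown design distribution.

## Appendix: Proofs

Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, may change from line to line. They never depend on $n$, the trajectories or the competing model. The norm of a polynomial is the Euclidean norm of its coefficients.

### A.1 Two lemmas

Let $\mathbb B=[1/L,L]^G$ and $\mathcal M=\{m\in[-1,1]^G:\max_g m_g-\min_g m_g=1\}$. For $m\in\mathbb R^G$ write $M=\operatorname{diag}(m)$ and

$$F_m(x,y)=\frac{x^{\mathrm T}My}{x^{\mathrm T}y}.$$

The first lemma says that once one factor of the gate is known, the other is determined up to scale.

**Lemma 1.** *Let $x\in\mathbb B$ and $\hat x$ be random vectors, with $\|\hat x\|\le B$ and $\|q(x)\|_{L^2}\ge\|q\|/B$ for every quadratic form $q$. Let $m\in\mathcal M$, $y\in\mathbb B$, and let $\hat M$ be a matrix with $\|\hat M\|\le B$. Let $\hat y$ satisfy $\|\hat y\|=\|y\|$ and $\hat x^{\mathrm T}\hat y\neq0$ almost surely. Put*

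$$\eta=\Big\|\frac{\hat x^{\mathrm T}\hat M\hat y}{\hat x^{\mathrm T}\hat y}-F_m(x,y)\Big\|_{L^2}+\|\hat x-x\|_{L^2}+\|\hat M-M\|.$$

*Then $\min_\pm\|y\pm\hat y\|\le C\eta$, where $C$ depends only on $B$, $G$ and $L$.*

*Proof.* Multiply the difference of ratios by the bounded quantity $(x^{\mathrm T}y)(\hat x^{\mathrm T}\hat y)$, and replace $\hat x,\hat M$ by $x,M$. This shows that

$$q(x)=(x^{\mathrm T}M\hat y)(x^{\mathrm T}y)-(x^{\mathrm T}My)(x^{\mathrm T}\hat y)$$

has $L^2$ norm at most $C\eta$. For $g\ne h$, its coefficient of $x_gx_h$ is $(m_g-m_h)(\hat y_gy_h-y_g\hat y_h)$. With $\theta_g=\hat y_g/y_g$, we obtain

$$|m_g-m_h|\,|\theta_g-\theta_h|\le C\eta .$$

Choose $a,b$ with $m_a-m_b=1$. Every $m_g$ is at distance at least $1/2$ from $m_a$ or from $m_b$, so $|\theta_g-\theta_a|\le C\eta$ for all $g$. Hence $\hat y=\theta_ay+O(\eta)$. Equality of the norms gives $|\theta_a|=1+O(\eta)$. ∎

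Put $J=\binom{G+1}{2}\ge G+1$ and $N=\binom{2G-1}{G}$. A *configuration* consists of points $x_1,\dots,x_J,y_1,\dots,y_N\in\mathbb B$ and a vector $m\in\mathcal M$. For a $G$-subset $I$ of $\{1,\dots,J\}$, let $U_I$ be the matrix with rows $x_j^{\mathrm T}$, $j\in I$. The configuration is *regular* if:

- **(R1)** every $U_I$ is invertible, and $K_I=U_IMU_I^{-1}$ has no zero off-diagonal entry;
- **(R2)** no nonzero quadratic form vanishes at all the $x_j$, and no nonzero form of degree $G$ vanishes at all the $y_l$.

Regularity is an open condition.

**Lemma 2.** *Let $\mathcal K$ be a compact set of regular configurations. There are $c,C>0$ such that the following holds for each configuration in $\mathcal K$. Let $m'\in\mathbb R^G$ and $x'_j,y'_l\in[1/(2GL),2GL]^G$, with any $G$ of the $x'_j$ linearly independent. Suppose that*

$$|F_{m'}(x'_j,y'_l)-F_m(x_j,y_l)|\le\epsilon\le c\qquad\text{for all }j,l.$$

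*Then there are an invertible matrix $T$ and nonzero scalars $\lambda_j$ such that*

$$\|T\|+\|T^{-1}\|\le C,\qquad \|Tx'_j/\lambda_j-x_j\|\le C\epsilon,\qquad\|TM'T^{-1}-M\|\le C\epsilon .$$

*Proof.* Primes denote the same constructions for the second family.

*Step 1: the data determine the diagonal of each $K_I$.* Fix $I$. Set $\xi_l=(F_m(x_j,y_l))_{j\in I}$ and

$$P_I(\xi)=\det\{K_I-\operatorname{diag}(\xi)\}.$$

Since $K_IU_Iy_l=U_IMy_l=\operatorname{diag}(\xi_l)U_Iy_l$ and $U_Iy_l\ne0$, we have $P_I(\xi_l)=0$. Likewise $P'_I(\xi'_l)=0$.

We claim that a polynomial $R(\xi)=\sum_{A\subsetneq I}c_A\prod_{j\in A}\xi_j$ that vanishes at all the $\xi_l$ is zero. With $a=U_Iy$, the expression

$$\sum_{A\subsetneq I}c_A\prod_{j\in A}(K_Ia)_j\prod_{j\in I\setminus A}a_j$$

is a form of degree $G$ in $y$ that vanishes at every $y_l$. By (R2) it vanishes identically. Suppose that $A$ is maximal under inclusion with $c_A\ne0$, and set $a_j=0$ for $j\in A$. Only the term indexed by $A$ survives. It is a nonzero polynomial in the remaining variables, because $A\neq I$ and the off-diagonal entries of $K_I$ are nonzero. This contradiction proves the claim.

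By compactness, $\|R\|\le C\max_l|R(\xi_l)|$ for all such $R$. The difference $R=P'_I-P_I$ has this form, because both polynomials have top coefficient $(-1)^G$. The points $\xi_l,\xi'_l$ are bounded, so

$$|R(\xi_l)|=|P'_I(\xi_l)-P'_I(\xi'_l)|\le C\epsilon\|P'_I\|\le C\epsilon(1+\|R\|).$$

For small $c$ it follows that $\|R\|\le C\epsilon$. Comparing the coefficients of $\prod_{j\ne k}\xi_j$ gives

$$(K'_I)_{kk}=(K_I)_{kk}+O(\epsilon)\qquad\text{for all }I\text{ and }k\in I.$$

*Step 2: the diagonals determine the configuration.* Let $K=K_{\{1,\dots,G\}}$, so that $Mx_k=\sum_{h\le G}K_{kh}x_h$. For $j>G$ write $x_j=\sum_{k\le G}\alpha_{jk}x_k$. All $\alpha_{jk}$ and $\alpha'_{jk}$ are nonzero, since any $G$ vectors of either family are independent.

Replace $x_h$ by $x_j$ in the basis. For $k\ne h$, the coefficient of $x_k$ in $Mx_k$ becomes $K_{kk}-K_{kh}\alpha_{jk}/\alpha_{jh}$. This coefficient is a diagonal entry of another $K_I$. Step 1 therefore gives

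$$K'_{kk}=K_{kk}+O(\epsilon),\qquad K'_{kh}\frac{\alpha'_{jk}}{\alpha'_{jh}}=K_{kh}\frac{\alpha_{jk}}{\alpha_{jh}}+O(\epsilon)\quad(k\ne h,\ j>G). \tag{5}$$

The left sides are unchanged when the basis $x'_1,\dots,x'_G$ is replaced by nonzero multiples $\tilde x_1,\dots,\tilde x_G$. Choose the multiples so that, in the new basis, $\alpha'_{G+1,k}=\alpha_{G+1,k}$ for every $k$. From now on $K'$ and $\alpha'$ refer to this basis.

On $\mathcal K$, all $|\alpha_{jk}|$ and all off-diagonal $|K_{kh}|$ are bounded above and away from zero. Taking $j=G+1$ in (5) gives $K'=K+O(\epsilon)$. Using (5) again gives $\alpha'_{jk}/\alpha'_{jh}=\alpha_{jk}/\alpha_{jh}+O(\epsilon)$ for every $j>G$.

Define $T$ by $T\tilde x_k=x_k$. Then $TM'T^{-1}=M+O(\epsilon)$. Moreover, for suitable $\lambda_j\ne0$ with $\lambda_{G+1}=1$,

$$\hat x_j:=Tx'_j/\lambda_j=x_j+O(\epsilon)\qquad(1\le j\le J).$$

*Step 3: $T$ is well conditioned.* Put $\hat M=T^{-\mathrm T}M'T^{\mathrm T}=M+O(\epsilon)$. For any positive vector $y'$ and any nonzero multiple $\hat y$ of $T^{-\mathrm T}y'$,

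$$F_{m'}(x'_j,y')=\frac{\hat x_j^{\mathrm T}\hat M\hat y}{\hat x_j^{\mathrm T}\hat y}. \tag{6}$$

Apply Lemma 1 with $j$ uniform on $\{1,\dots,J\}$, which (R2) permits. It gives $T^{-\mathrm T}y'_l=\gamma_l\hat y_l$, where $\gamma_l\neq0$ and $\hat y_l=y_l+O(\epsilon)$. Hence

$$x_j'^{\mathrm T}y'_l=\lambda_j\gamma_l\{x_j^{\mathrm T}y_l+O(\epsilon)\}.$$

Both inner products are of order one, so $\lambda_j\gamma_l\asymp1$. As $\lambda_{G+1}=1$, every $\lambda_j$ and $\gamma_l$ is of order one. Thus $T^{-1}\hat x_j=x'_j/\lambda_j$ and $T^{\mathrm T}\hat y_l=y'_l/\gamma_l$ are bounded. By (R2), the $x_j$ and the $y_l$ each span $\mathbb R^G$, uniformly on $\mathcal K$. For small $c$, so do the $\hat x_j$ and the $\hat y_l$. This bounds $T^{-1}$ and $T$. ∎

### A.2 Proof of Theorem 1

*Step 1: regular configurations are likely.* Fix $m\in\mathcal M$. Draw $z_{1j}\sim\nu_1$ and $z_{2l}\sim\nu_2$ independently, and set $x_j=u^0(z_{1j})$, $y_l=v^0(z_{2l})$.

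Regularity is the nonvanishing of finitely many determinants, each homogeneous of degree at most $G$ in each point. For (R2), these are the determinants of the two square matrices of monomials. For (R1), they are $\det U_I$ and the determinant obtained by replacing row $h$ with $x_k^{\mathrm T}M$, $k\ne h$. The latter equals $(K_I)_{kh}\det U_I$. It is a nonzero polynomial because $M$ is not scalar, so $x_k$ and $Mx_k$ can be independent.

By richness and induction on the number of points, all these determinants are nonzero almost surely. So for some $\delta(m)>0$, with probability at least $1/2$, the configuration is at sup-norm distance at least $2\delta(m)$ from the irregular ones. It stays at distance at least $\delta(m)$ if $m$ and the gate each move by at most $\delta(m)/2$.

Cover $\mathcal M$ by finitely many such neighborhoods. We obtain $\delta_0>0$ and one compact set $\mathcal K$ of regular configurations with the following property. For every $m\in\mathcal M$ and every gate within $\delta_0$ of $(u^0,v^0)$, the random configuration lies in $\mathcal K$ with probability at least $1/2$.

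After reducing $\delta_0$, richness also makes the Gram matrices of the linear monomials, and of the quadratic monomials, in $u$ and in $v$ uniformly positive definite. Since $\nu$ is a product measure, every $G\times G$ array $A$ of Hilbert-space elements satisfies

$$\Big\|\frac{u^{\mathrm T}Av}{u^{\mathrm T}v}\Big\|_{L^2(\nu)}\ge c\|A\|, \tag{7}$$

where $\|A\|^2=\sum_{g,h}\|A_{gh}\|^2$.

*Step 2: reduction to Lemma 2.* Translate and rescale both models so that $\beta_1=0$ and $\Delta=1$. Take any $\epsilon$ with $\|f'-f\|<\epsilon\le2c_0$, where $c_0$ will be chosen small. It suffices to bound the left side of (4) by $C\epsilon$.

If $G'<G$, split a competing component until there are $G$ components. Do this by duplicating $u'_h$ and $\beta'_h$ and dividing $v'_h$ equally. Then two coordinates of $u'$ are identical.

Let $e$ be the unit vector along a difference $\beta_a-\beta_b$ of length one. Put $m_g=\langle e,\beta_g\rangle$ and $m'_h=\langle e,\beta'_h\rangle$. Then $m\in\mathcal M$, and

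$$\mathcal E(z_1,z_2)=|F_{m'}(u'(z_1),v'(z_2))-F_m(u(z_1),v(z_2))|$$

has $L^2(\nu)$ norm at most $\epsilon$. By Step 1 and Markov's inequality, there are points $z_{1j},z_{2l}$ whose configuration lies in $\mathcal K$ and for which

$$\sum_{j,l}\mathcal E(z_{1j},z_{2l})^2+\sum_j\int \mathcal E(z_{1j},z_2)^2\,d\nu_2(z_2)\le C\epsilon^2. \tag{8}$$

Choose $x'_j$ near $u'(z_{1j})$ so that any $G$ of them are independent. We can take them so near that $F_{m'}(x'_j,v'(\cdot))$ changes by at most $\epsilon$, uniformly. With $y'_l=v'(z_{2l})$, Lemma 2 supplies $T$.

*Step 3: extension to all covariate values.* Let $\hat v(z_2)$ be $T^{-\mathrm T}v'(z_2)$, rescaled to the length of $v(z_2)$ and given the sign that brings it closest to $v(z_2)$. Define $\hat u(z_1)$ from $Tu'(z_1)$ in the same way.

Apply Lemma 1 for each $z_2$, with $j$ uniform. By (6) and (8), $\|\hat v-v\|_{L^2(\nu_2)}\le C\epsilon$. Next apply Lemma 1 for each $z_1$, with the random vectors $v(Z_2),\hat v(Z_2)$, $Z_2\sim\nu_2$, and the matrix $\hat M^{\mathrm T}$. This gives $\|\hat u-u\|_{L^2(\nu_1)}\le C\epsilon$.

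If $G'<G$, then $\hat u$ takes its values in a fixed hyperplane. For small $c_0$ this contradicts the lower bound on the Gram matrix of $u$. Hence $G'=G$.

*Step 4: trajectories.* Put $\zeta(z)=\|\hat u(z_1)-u(z_1)\|+\|\hat v(z_2)-v(z_2)\|$, so that $\|\zeta\|_{L^2(\nu)}\le C\epsilon$. Since $T$ and $T^{-1}$ are bounded, $|\hat u^{\mathrm T}\hat v|\asymp u'^{\mathrm T}v'\asymp1$. For any scalars or Hilbert-space elements $b'_1,\dots,b'_G$, put $B'=T^{-\mathrm T}\operatorname{diag}(b')T^{\mathrm T}$. Then

$$\sum_h\pi'_hb'_h=\frac{\hat u^{\mathrm T}B'\hat v}{\hat u^{\mathrm T}\hat v}=\frac{u^{\mathrm T}B'v}{u^{\mathrm T}v}+O(\|B'\|\zeta). \tag{9}$$

Take $b'=\beta'$ and $B=\operatorname{diag}(\beta)$. Equations (7) and (9) give

$$\|B'-B\|\le C\epsilon(1+\|B'\|)\le C\epsilon(1+\|B'-B\|).$$

Thus $\|B'-B\|\le C\epsilon$ for small $c_0$. Multiplying on the left by $T^{\mathrm T}$ yields

$$|T_{gh}|\,\|\beta'_h-\beta_g\|\le C\epsilon\qquad\text{for all }g,h. \tag{10}$$

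The entries of $T$ are bounded and $|\det T|\ge c$. Some permutation $\sigma$ therefore has $|T_{g\sigma(g)}|\ge c$ for all $g$. By (10), $\|\beta'_{\sigma(g)}-\beta_g\|\le C\epsilon$.

*Step 5: predictive distributions.* Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. By (10), $|T_{gh}|\,|\varphi(\beta'_h)-\varphi(\beta_g)|\le C\epsilon$, so

$$T^{-\mathrm T}\operatorname{diag}\{\varphi(\beta'_h)\}T^{\mathrm T}=\operatorname{diag}\{\varphi(\beta_g)\}+O(\epsilon).$$

Equation (9) now gives $|\int\varphi\,d(\Gamma'_z-\Gamma_z)|\le C\{\epsilon+\zeta(z)\}$, uniformly in $\varphi$. Kantorovich duality and integration over $z$ complete the proof. ∎

### A.3 Proof of Theorem 2

*Part (a).* The class $\mathcal F$ has entropy $O(\delta^{-1/r})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence

$$\log\sum_k|\mathcal N_k|\le C(\epsilon_n^{-1/r}+\epsilon_n^{-1/s})\le Cn\epsilon_n^2 .$$

For a candidate $f'$, put $b=W^{\mathrm T}(f'-f)(Z)(t)$. The excess loss at a random visit is

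$$\ell=b^2-2b\{Y-W^{\mathrm T}f(Z)(t)\}.$$

By (A1), $E\ell=Eb^2\asymp\|f'-f\|^2$. Since $b$ is bounded, (A2) gives $E|\ell|^k\le C^kk!\,Eb^2$ for $k\ge2$. By Jensen's inequality, the same bounds hold for the within-subject average of $\ell$, whatever the dependence between visits.

Bernstein's inequality and a union bound show that, with probability at least $1-2\exp(-n\epsilon_n^2)$, every candidate satisfies

$$c\|f'-f\|^2-C\epsilon_n^2\le R_n(f')-R_n(f)\le C\|f'-f\|^2+C\epsilon_n^2 .$$

Work on this event. Some member of $\mathcal N_G$ is within $C\epsilon_n$ of $f$, and some member of $\mathcal N_1$ is within $C\epsilon_n+\Delta$. Comparing the minimizer with each of them gives

$$c\|\hat f-f\|^2+\operatorname{pen}(\hat G)\le C\epsilon_n^2+\min\{\operatorname{pen}(G),\,C\Delta^2\}, \tag{11}$$

where the constants do not depend on $\kappa$. For large $\kappa$, (11) forces $\hat G\le G$. If $G=1$, it also gives the asserted bound. Let $G\ge2$.

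Suppose that $\hat G\ge2$. The terms $\kappa^2\epsilon_n^2$ in the two penalties cancel, so $\|\hat f-f\|\le C\sqrt\kappa\,\epsilon_n$. The second term in the minimum gives $\Delta\ge c\kappa\epsilon_n$. Thus $\|\hat f-f\|\le c_0\Delta$ for large $\kappa$, and Theorem 1 gives $\hat G=G$ and the asserted bound.

Suppose that $\hat G=1$. Then $\|\hat\beta_1-f\|\le C\kappa\epsilon_n$. Applying (7) to $A=\operatorname{diag}(\beta_g-\hat\beta_1)$ gives $\max_g\|\beta_g-\hat\beta_1\|\le C\kappa\epsilon_n$. This bounds $\mathcal W$ as well, and implies $\Delta\le2C\kappa\epsilon_n$.

*Part (b).* Fix a nonzero smooth function $\phi$ supported in $(0,1)$. For $\xi\in\{-1,1\}^p$ define

$$\psi_\xi(x)=a\sum_{k=1}^p\xi_k\phi(px-k+1). \tag{12}$$

Start from the reference gate, with $\beta_{g1}=g/G$ and $\beta_{g2}=0$. We perturb this model in two ways.

- Set $\beta_{12}=\psi_\xi$, with $a=c_1p^{-r}$ and $p=\lceil n^{1/(2r+1)}\rceil$.
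- Add $\psi_\xi$ to $\log u_1^0$, with $a=c_1p^{-s}$ and $p=\lceil n^{1/(2s+1)}\rceil$.

For small $c_1$ and large $n$, these models lie in $\mathcal P_G$. In each family, the Kullback–Leibler divergence between two labelled samples is at most $Cna^2\le Cc_1^2p$. The control-arm curves are $1/G$ apart and all membership probabilities are bounded below. Hence the $\mathcal W$-distance between two members is at least $c\|\psi_\xi-\psi_{\xi'}\|$. In the first family, the same bound holds for the distance between the trajectories under any matching.

The Varshamov–Gilbert lemma supplies $e^{cp}$ sign vectors with $\|\psi_\xi-\psi_{\xi'}\|\ge ca$ for each pair. Fano's inequality, with $c_1$ small, gives a lower bound of order $a$ in each family (Tsybakov, 2009, Chapter 2). ∎

### A.4 Proof of Theorem 3

*Part (a).* Keep one random visit per subject and put

$$\tilde Y=\varrho(t,Z)^{-1}\{E(WW^{\mathrm T}\mid t,Z)\}^{-1}WY.$$

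For $\varphi\in L^2(\nu;H)$, the variable $\tilde Y^{\mathrm T}\varphi(Z)(t)$ has mean $\langle f,\varphi\rangle$ and variance at most $C\|\varphi\|^2$.

Let $p=\lceil\delta_n^{-1/r}\rceil$. Let $H_p\subset H$ consist of the piecewise polynomials of degree at most $r$ on $p$ equal intervals. Projecting each $\beta_g$ onto $H_p$ gives a model $f_p$ with the same gate and with diameter $\Delta_p\ge\Delta-C\delta_n$. Put $Q^*=\|f_p-\int f_p\,d\nu\|^2$. By (7), $c\Delta_p^2\le Q^*\le\Delta_p^2$ when $G\ge2$. When $G=1$, $Q^*=0$.

For each $k\le G_{\max}$, fix a finite sup-norm $\gamma$-net of the $k$-component gates allowed by (A3). For a gate $\pi'$ in one of these nets, let $\mathcal V(\pi')$ be the space of functions $\sum_h\pi'_hb_h$, $b_h\in H_p$, with $\nu$-mean zero. Let $Q(\pi')$ be the squared norm of the projection of $f$ onto $\mathcal V(\pi')$. Since $\sum_h\pi'_h=1$,

$$Q^*-Q(\pi')=\min_{b_h\in H_p}\Big\|f_p-\sum_h\pi'_hb_h\Big\|^2 .$$

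Take $c_0\le1$ small enough for Theorem 1 to hold for every $G\le G_{\max}$. If $\pi'$ has fewer than $G$ components, that theorem gives $Q(\pi')\le(1-c_0^2)Q^*$. If $\pi'$ is the net element nearest the true gate, the minimum is at most $C\gamma^2\Delta_p^2$. For a sufficiently small fixed $\gamma$, this gives $Q(\pi')\ge(1-c_0^2/4)Q^*$.

Estimate the coefficients of $f$ in an orthonormal basis of $\mathcal V(\pi')$ by sample means, separately in two halves of the sample. Let $\hat Q(\pi')$ be the inner product of the two estimates. Each estimate is unbiased, has dimension $O(p)$, and has covariance at most $(C/n)I$. Hence $\hat Q(\pi')$ is unbiased, with variance at most $C(Q^*/n+p/n^2)$.

We have $\sqrt p/n\le C\delta_n^2$ and $n^{-1/2}\le\delta_n$, and the nets do not depend on $n$. By Chebyshev's inequality, with probability at least $1-\alpha$, all net elements satisfy

$$|\hat Q(\pi')-Q(\pi')|\le C_1(\sqrt{Q^*}\,\delta_n+\delta_n^2). \tag{13}$$

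Let $\hat Q_k$ be the maximum over the $k$-component net, and let $\hat Q_{\max}=\max_k\hat Q_k$. Set $\tilde G=1$ if $\hat Q_{\max}\le C_1\delta_n^2$. Otherwise let $\tilde G$ be the smallest $k$ with $\hat Q_k\ge(1-c_0^2/2)\hat Q_{\max}$.

If $G=1$, (13) gives $\tilde G=1$. If $G\ge2$ and $\Delta\ge C\delta_n$ with $C$ large, the right side of (13) is at most $c_0^2Q^*/20$, and $\hat Q_{\max}>C_1\delta_n^2$. Then

$$\hat Q_G\ge(1-0.3c_0^2)Q^*,\qquad \hat Q_k\le(1-0.95c_0^2)Q^*\quad(k<G).$$

The selection threshold lies between $(1-0.8c_0^2)Q^*$ and $(1-0.45c_0^2)Q^*$. Therefore $\tilde G=G$.

*Part (b).* Let $P_0$ have one subgroup with zero trajectory. Let $P_\xi$ have the reference gate and zero trajectories, except that $\beta_{12}=\psi_\xi$ as in (12), with $p=\lceil\delta_n^{-1/r}\rceil$ and $a=c_1p^{-r}$. Its diameter is $a\|\phi\|\asymp c_1\delta_n$. The likelihood ratio for one subject is

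$$\Lambda_\xi=1+\pi_1(Z)D\Big[\prod_{j=1}^{n_0}\exp\{\psi_\xi(t_j)Y_j-\psi_\xi(t_j)^2/2\}-1\Big].$$

With $b=E\{\pi_1(Z)^2\}/2$,

$$E_0\Lambda_\xi\Lambda_{\xi'}=1+b\Big\{\Big(\int_0^1e^{\psi_\xi\psi_{\xi'}}\Big)^{n_0}-1\Big\}\le\exp\{bn_0\langle\psi_\xi,\psi_{\xi'}\rangle+Ca^4\}.$$

Here $\langle\psi_\xi,\psi_{\xi'}\rangle=a^2\|\phi\|^2p^{-1}\sum_k\xi_k\xi'_k$. Raise the bound to the power $n$, average over independent uniform $\xi,\xi'$, and use $\cosh x\le e^{x^2/2}$. The $\chi^2$-divergence of the uniform mixture of the $P_\xi^n$ from $P_0^n$ satisfies

$$1+\chi^2\le\exp\{C(n^2a^4/p+na^4)\}\le\exp(Cc_1^4),$$

because $p\le n$ and $n^2p^{-4r-1}\le1$. For small $c_1$, the total variation distance is less than $1-2\alpha$. The two error probabilities of any test then sum to more than $2\alpha$. ∎

### A.5 Proof of Proposition 4

*(a)* Take $\pi_1(z)=\{1+e^{1-z_1-z_2}\}^{-1}$, which is rich and has mean $1/2$. In both models let the control-arm means be $(0,1)$. Let the treatment effects be $(0,0)$ in the first model and $(1,-1)$ in the second.

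After $Z$ is deleted, the response vector in either arm of either model has law $\tfrac12N(0,I)+\tfrac12N(\mathbf 1,I)$. A covariate-blind estimator therefore has the same distribution under both models. It cannot have error less than $1/2$ for both sets of effects at once.

For (b) and (c), take one binary outcome per subject, with success probability $1/2$ in the control arm. For a fixed design, the law of the data is determined by the success probability given $Z$ in the treated arm.

*(b)* Let $\pi_2=\pi(z_1)\in[1/3,2/3]$ be nonconstant, with treated success probabilities $(1/4,3/4)$. The gate $\pi_2'=1/6+2\pi(z_1)/3$ with probabilities $(1/8,7/8)$ gives the same law.

*(c)* Put $x=e^{z_1+z_2}$. For $\theta>0$, take membership weights proportional to $(1,(1+\theta)x,\theta x^2)$, so that the slopes are $0,1,2$ in each covariate. Let the treated success probabilities be $(a,(\theta a+b)/(1+\theta),b)$, where $0<a<b<1$. The success probability given $Z$ is

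$$\frac{(a+bx)(1+\theta x)}{(1+x)(1+\theta x)}=\frac{a+bx}{1+x}.$$

This does not depend on $\theta$, although the treatment effect in the middle subgroup does. ∎
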